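# A Robust Stochastic SQP Method with Convergent Iterates: Improved Complexity and the Critical Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the line search SQP method of Qiu and Kungurtsev is modified so that it controls the length of its steps. For analytic, semialgebraic and, more generally, definable problems, we show that the iterates have finite expected length and converge almost surely to one KKT point, provided that the tolerance on the function estimates is never relaxed. The iteration complexity improves from $O(\varepsilon^{-2})$ to $o(\varepsilon^{-1})$, with exponential tails. If the tolerance instead follows the current step length, convergence depends on the noise level. We determine the critical level up to a constant factor. Above it, the iterates can fail to converge for a polynomial on a box.

## 1 Introduction

We consider the problem

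$$
\min_{x\in\mathbb R^n} f(x)=\mathbf E[F(x,\xi)]\quad\text{s.t.}\quad h(x)=0,\quad c(x)\le 0, \tag{1}
$$

where $h:\mathbb R^n\to\mathbb R^{m_1}$, $c:\mathbb R^n\to\mathbb R^{m_2}$ and their derivatives can be evaluated exactly. Only random, possibly biased, estimates of $f$ and $\nabla f$ are available. Constrained learning and estimation problems often have this form.

Berahas et al. [3] developed a stochastic SQP method for equality constraints, and Berahas, Xie and Zhou [4] proved a high probability $O(\varepsilon^{-2})$ bound for a step search version. Inequalities were treated by Na et al. [20], by Curtis et al. [10] and, without function values, by Gratton and Toint [17]. Fang et al. [13] obtain almost sure stationarity along a subsequence of an interior point method.

Our starting point is the work of Qiu and Kungurtsev [23]. They combine the robust subproblems of Burke and Han [8] with the line search of Paquette and Scheinberg [21]. Their main theorem assumes bounded iterates, bounded gradient estimates and the extended Mangasarian–Fromovitz constraint qualification (eMFCQ). It states that a stationarity measure first falls below $\varepsilon$ after $O(\varepsilon^{-2})$ iterations in expectation, so that its lower limit is zero almost surely. This does not show that the iterates converge.

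For deterministic methods, convergence of the iterates follows from the Kurdyka–Łojasiewicz (KL) inequality; see [2], and [7] for SQP. The complexity of the gradient method is $o(\varepsilon^{-2})$ in general [16] and $o(\varepsilon^{-1})$ for definable functions [18]. Stochastic KL analyses cover diminishing stepsizes [11, 22], summably controlled sampling errors [1], monotone randomized methods [25] and abstract descent schemes for smooth objectives [14]. We know of none that covers a stochastic line search for (1) whose estimates are accurate only with a fixed probability.

Our method limits the step length by an adaptive radius $\delta_k$. The error of the function estimates has root mean square at most a fixed multiple of $\kappa\delta_k^2$ (condition (V1)) or of $\kappa\min_{i\le k}\delta_i^2$ (condition (V2)). We bound the number of *all* iterates that are not $\varepsilon$-KKT points, in expectation and with exponential tails. The bound is always $O(\varepsilon^{-2})$, and it improves as follows.

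| Data | Noise | Bound | Iterates converge |
|---|---|---|---|
| definable | (V2) | $o(\varepsilon^{-1})$ | yes |
| Łojasiewicz exponent $1/(1+b)$ | (V2) | $O(\varepsilon^{b-1})$, or $O(\log\frac1\varepsilon)$ if $b=1$ | yes |
| Łojasiewicz exponent $1/(1+b)$ | (V1) | $O(\varepsilon^{b-1-16\kappa^2})$ | if $16\kappa^2<b$ |
| $C^s$, $s\ge2$, $n>m_1$ | (V2) | $O(\varepsilon^{-1-(n-m_1-1)/(s-1)})$ | not claimed |

Polynomial examples show that the power in the second row is attained. They also show that both statements in the third row are sharp apart from the value of the constant 16.

Three obstacles have to be overcome.

(a) Noise can raise the merit function, so the iterates can return to a critical level from below. The usual KL argument excludes such returns by monotonicity.

(b) Wrong gradients can make the radius much smaller than the optimality measure.

(c) The MFCQ allows multipliers that are not unique and active sets that change.

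For (a), we bound the expected time that the merit function spends near one level. For (b) and (c), we use an optimality measure that grows slowly along accepted steps. The complexity is then controlled by the size of the set of nearly critical values.

Several ingredients are borrowed. The subproblems come from [8, 23], and adding a multiple of $\delta_k^2$ to the merit function comes from [9]. Unequal expansion and contraction factors are used to allow small success probabilities in [15, 24]. Certifying stationarity at a nearby point follows [12], and the $C^s$ estimate adapts an argument of Yomdin [26].

Section 2 describes the SQP step. Section 3 presents and analyzes the stochastic method. Section 4 contains the examples, and Section 5 concludes.

*Notation*

We write $G=(h,c)$, $\Pi=\mathbb R^{m_1}\times\mathbb R^{m_2}_+$ and $\mathcal L(x,\pi)=f(x)+\pi^TG(x)$ for $\pi=(\lambda,\mu)\in\Pi$. The feasible set is $\mathcal X$, the vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. A subscript $k$ on a function means evaluation at $x_k$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the problem, the starting point, the parameters and the constants in the assumptions.

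## 2 The Robust SQP Step

The infeasibility measure and the merit function are

$$
\phi(x)=\max\{0,\|h(x)\|_\infty,\max_i c_i(x)\}=\max_{\pi\in\Pi,\ \|\pi\|_1\le1}\pi^TG(x),\qquad \Psi(x;\rho)=f(x)+\rho\phi(x).
$$

Fix $\kappa_u>0$ and $0<\sigma_u<\beta$, and let $\sigma_k=\min\{\sigma_u,\kappa_u\phi_k\}$. First, $(p_k,y_k)$ solves

$$
\min_{p,\ y\ge0}\ y\quad\text{s.t.}\quad \|h_k+\nabla h_k^Tp\|_\infty\le y,\quad c_k+\nabla c_k^Tp\le y\mathbf 1,\quad \|p\|_\infty\le\sigma_k. \tag{2}
$$

Given a gradient estimate $g_k$ and a symmetric matrix $H_k$, the direction $d_k$ solves

$$
\min_d\ g_k^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad \|h_k+\nabla h_k^Td\|_\infty\le y_k,\quad c_k+\nabla c_k^Td\le y_k\mathbf 1,\quad \|d\|_\infty\le\beta. \tag{3}
$$

The vector $p_k$ is feasible for (3). Let $q_k$ be the optimal value. The penalty parameter is updated by

$$
\rho_{k+1}=\begin{cases}\rho_k,& \text{if } q_k\le\frac12\rho_k(\phi_k-y_k),\\ \max\{2\rho_k,\ 2q_k/(\phi_k-y_k)\},&\text{otherwise,}\end{cases} \tag{4}
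$$

and the predicted reduction is $\Delta_k=-g_k^Td_k+\rho_{k+1}(\phi_k-y_k)$.

**Assumption 2.1.** A nonrandom compact set $\Omega$ contains all iterates, and the following hold.

- (A1) The functions $f,h,c$ have locally Lipschitz gradients.
- (A2) There are positive constants such that $\|g_k\|\le M_g$ and $m_HI\preceq H_k\preceq M_HI$ for all $k$.
- (A3) There are no $x\in\Omega$ and $\pi\in\Pi$ with $\|\pi\|_1=1$, $\nabla G(x)\pi=0$ and $\pi^TG(x)=\phi(x)$.

At a feasible point, (A3) is the MFCQ. At an infeasible point, it says that $\phi$ is not stationary, which the eMFCQ implies. We impose it on all of $\Omega$, rather than only at accumulation points as in [23], to obtain nonrandom constants. The bound on $g_k$ is also a hypothesis of the complexity theorem of [23]. It can be enforced by projection if a bound on $\|\nabla f\|$ is known.

By (A3), compactness and homogeneity, there are $\tau>0$ and a compact neighborhood $\Omega'$ of $\Omega$ such that

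$$
\|\nabla G(x)\pi\|+\big(\|\pi\|_1\phi(x)-\pi^TG(x)\big)\ge\tau\|\pi\|_1\qquad(x\in\Omega',\ \pi\in\Pi). \tag{5}
$$

**Lemma 2.2.** Under Assumption 2.1, $\rho_k\le\bar\rho$ for a constant $\bar\rho$, and $\rho_k$ changes at most $C$ times. Moreover,

$$
\|d_k\|^2+\phi_k\le C\Delta_k, \tag{6}
$$

$$
\phi(x_k+\alpha d_k)\le\phi_k-\alpha(\phi_k-y_k)+C\alpha^2\|d_k\|^2\qquad(0\le\alpha\le1). \tag{7}
$$

*Proof.* By the minimax theorem,

$$
y_k=\max\{\pi^TG_k-\sigma_k\|\nabla G_k\pi\|_1:\ \pi\in\Pi,\ \|\pi\|_1\le1\}.
$$

If $y_k>0$, a maximizer has $\|\pi\|_1=1$, and (5) gives $\phi_k-y_k\ge\tau\min\{1,\sigma_k\}$. If $y_k=0$, then $\phi_k-y_k=\phi_k$. Since $\phi$ is bounded on $\Omega$, both cases give $\phi_k\le C(\phi_k-y_k)$.

Evaluating the objective of (3) at $p_k$ gives $q_k\le C\phi_k\le C'(\phi_k-y_k)$. Thus (4) is well defined. An increase occurs only if $\rho_k<2C'$, and it at least doubles $\rho_k$. So we may take $\bar\rho=\max\{\rho_0,4C'\}$.

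By (4), $\Delta_k\ge\frac12d_k^TH_kd_k+\frac12\rho_{k+1}(\phi_k-y_k)$, which proves (6). The linearized violation is convex in $\alpha$, equals $\phi_k$ at $0$ and is at most $y_k$ at $1$. Taylor's theorem gives (7). ∎

## 3 Stochastic setting

### 3.1 Algorithm

The method of [23] adapts the multiplier $\alpha_k$ of the direction. A wrong gradient can then produce a long trial step arbitrarily close to a solution. We adapt a bound $\delta_k$ on the step length instead, and we accept a step only if its estimated reduction is at least $\theta\delta_k^2$.

**Algorithm 1.** Choose $x_0$, $\rho_0>0$, $\theta\in(0,1)$, $\gamma_+,\gamma_->1$ and $0<\delta_0\le\delta_{\max}$. For $k=0,1,\dots$:

1. Obtain $g_k$ and $H_k$, solve (2) and (3), and apply (4).
2. Set $\alpha_k=\min\{1,\delta_k/\|d_k\|\}$, with $\alpha_k=1$ if $d_k=0$.
3. Obtain estimates $f_k^0$ of $f(x_k)$ and $f_k^s$ of $f(x_k+\alpha_kd_k)$, and test
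$$
f_k^0-f_k^s+\rho_{k+1}\big(\phi_k-\phi(x_k+\alpha_kd_k)\big)\ge\theta\max\{\alpha_k\Delta_k,\delta_k^2\}. \tag{8}
$$
4. If (8) holds, the iteration is *successful*: set $x_{k+1}=x_k+\alpha_kd_k$ and $\delta_{k+1}=\min\{\gamma_+\delta_k,\delta_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/\gamma_-$.

### 3.2 Random gradient and function estimates

Let $\mathcal F_k$ be the history before iteration $k$, and let $\mathcal F_{k+1/2}$ also contain $g_k$ and $H_k$. We write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$ and

$$
e_k=(f_k^0-f_k^s)-\big(f(x_k)-f(x_k+\alpha_kd_k)\big),\qquad \underline\delta_k=\min_{i\le k}\delta_i,
$$

$$
\nu=\frac{\theta}{\gamma_+^2-\gamma_-^{-2}},\qquad a=\frac\nu2(1-\gamma_-^{-2}).
$$

**Assumption 3.1.** There are $\varepsilon_g>0$ and $p_g\in(0,1]$ with $p_g\ln\gamma_+>(1-p_g)\ln\gamma_-$ such that the events

$$
I_k=\{\|g_k-\nabla f_k\|\le\varepsilon_g\delta_k\}
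$$

satisfy $\Pr(I_k\mid\mathcal F_k)\ge p_g$. For some $\kappa\in(0,1/16]$, one of the following holds for all $k$.

- (V1) $\mathbf E[e_k^2\mid\mathcal F_{k+1/2}]\le(\kappa a\delta_k^2)^2$. In this case we put $\eta=16\kappa^2$.
- (V2) $\mathbf E[e_k^2\mid\mathcal F_{k+1/2}]\le(\kappa a\underline\delta_k^2)^2$. In this case we put $\eta=0$.

For $\gamma_+=\gamma_-$ the condition on $p_g$ is $p_g>1/2$. Every $p_g>0$ is allowed if $\gamma_-$ is close enough to 1. No problem constant enters these requirements.

With bounded variances, averages of $O(\delta_k^{-2})$ gradient samples and $O(\delta_k^{-4})$ function samples satisfy the assumption with (V1). Condition (V2) implies (V1), and it is obtained by never reducing the function sample size. The variance condition of [23] is relative to $\alpha_k\Delta_k$ and is not directly comparable with ours.

Assumptions 2.1 and 3.1 are in force for the rest of Section 3.

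### 3.3 Preliminary results

#### 3.3.1 Measures of optimality

The KKT residual $r(x)$ is the infimum of all $\varepsilon>0$ for which some $\pi=(\lambda,\mu)\in\Pi$ satisfies

$$
\|\nabla_x\mathcal L(x,\pi)\|\le\varepsilon,\qquad\phi(x)\le\varepsilon^2,\qquad\sum_i\mu_i|c_i(x)|\le\varepsilon^2.
$$

We study

$$
N_\varepsilon=\#\{k:r(x_k)>\varepsilon\},\qquad T_\varepsilon=\inf\{k:r(x_k)\le\varepsilon\}\le N_\varepsilon.
$$

The analysis of [23] uses $\phi^2+\chi^2$, where $\chi(x)$ is the maximum of $-\nabla f(x)^Tv$ over a fixed box subject to $\nabla h(x)^Tv=0$ and $\nabla c(x)^Tv\le0$. For such $v$ and any $\pi\in\Pi$ we have $-\nabla f^Tv\le-\nabla_x\mathcal L^Tv$. Hence $\phi^2+\chi^2\le Cr^2$ on $\Omega$, and our bounds apply to that measure too. The converse fails: for $\min\{x:x\ge0\}$, both $\phi$ and $\chi$ vanish at every feasible point.

For $t\ge0$ let

$$
Z(t)=\{z\in\mathcal X\cap\Omega':\ \pi^TG(z)=0\text{ and }\|\nabla_x\mathcal L(z,\pi)\|\le t\text{ for some }\pi\in\Pi\}.
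$$

By (5), these multipliers satisfy $\|\pi\|_1\le C$ when $t\le1$. So if $z_j\in Z(t_j)$ and $t_j\to0$, all limit points of $\{z_j\}$ lie in $Z(0)$, the set of KKT points in $\Omega'$.

Call $t>0$ *admissible* for $(x,\rho)$ if some $z\in Z(t)$, called a *witness*, satisfies

$$
\|x-z\|\le t,\qquad\phi(x)\le t^2,\qquad\Psi(x;\rho)-f(z)\le\rho t^2. \tag{9}
$$

Admissibility is preserved when $t$ or $\rho$ increases. Let $R_k$ be the minimum of 1 and the infimum of the admissible $t$ for $(x_k,\rho_k)$. It is an infimum of continuous functions of $(x_k,\rho_k)$, so it is $\mathcal F_k$-measurable. The algorithm never computes it.

**Lemma 3.2.** If $t\le1$ is admissible for $(x_k,\rho_k)$ with witness $z$, then $|\Psi(x_k;\rho_k)-f(z)|\le Ct^2$. There is a constant $C_r\ge1$ with $r(x_k)\le C_rR_k$.

*Proof.* Let $\pi$ be a multiplier for $z$. Since $\mathcal L(z,\pi)=f(z)$, Taylor's theorem gives

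$$
\|\nabla_x\mathcal L(x_k,\pi)\|\le Ct,\qquad|\mathcal L(x_k,\pi)-f(z)|\le Ct^2.
$$

From $\pi^TG_k\le\|\pi\|_1\phi_k\le Ct^2$ and (9) we obtain

$$
f(z)-Ct^2\le f_k\le\Psi(x_k;\rho_k)\le f(z)+\bar\rho t^2.
$$

This is the first claim, and it also gives $|\pi^TG_k|\le Ct^2$. Therefore

$$
\sum_i\mu_i|c_i(x_k)|\le-\pi^TG_k+2\|\pi\|_1\phi_k\le Ct^2,
$$

and $r(x_k)\le Ct$. The case $R_k=1$ follows because $r$ is bounded on $\Omega$. ∎

#### 3.3.2 Nearly critical values

For $t\in(0,1]$, let $\mathcal N(t)$ be the least positive number of closed intervals of length $t^2$ that cover $f(Z(t))$.

**Definition 3.3.** Problem (1) has the *KL property* if there are a finite set $V$ and a function $\omega:(0,1]\to[0,\infty)$ such that

$$
f(Z(t))\subset V+[-\omega(t),\omega(t)],\qquad\sum_{j\ge0}2^j\omega(2^{-j})<\infty.
$$

It has *order* $b\in(0,1]$ if one can take $\omega(t)=Ct^{1+b}$.

Order $b$ corresponds to the Łojasiewicz exponent $1/(1+b)$. The KL property gives

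$$
\mathcal N(t)\le C\big(1+\omega(t)/t^2\big). \tag{10}
$$

**Lemma 3.4.** Let $\mathcal B$ be a closed ball whose interior contains $\Omega'$. If the restrictions of $f,h,c$ to $\mathcal B$ are definable in an o-minimal structure, then (1) has the KL property. If $f,h,c$ are analytic or semialgebraic, then (1) has some order $b>0$.

*Proof.* Let $\hat f=f$ on $\mathcal X\cap\mathcal B$ and $\hat f=+\infty$ elsewhere. This function is definable and lower semicontinuous, with bounded domain. We use two results of [6]. First, $\hat f$ has a finite set $V$ of Clarke critical values. Second, for each $v\in V$ there are $u_0>0$ and an increasing definable function $\psi$, continuous on $[0,u_0]$ and $C^1$ on $(0,u_0)$, such that

$$
\psi'(|\hat f(z)-v|)\,\|z^*\|\ge1
$$

for every Clarke subgradient $z^*$ at every $z$ with $0<|\hat f(z)-v|<u_0$. The definable function $\psi'$ is monotone near 0. After shrinking $u_0$, and replacing $\psi'$ by a constant if it is bounded, we may assume that $\psi'$ is nonincreasing.

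Let $z\in Z(t)$ have multiplier $\pi$. Then $\hat f\ge\mathcal L(\cdot,\pi)$ with equality at $z$, so $\nabla_x\mathcal L(z,\pi)$ is a subgradient. In particular $f(Z(0))\subset V$. For small $t$, compactness gives $|f(z)-v|<u_0$ for some $v\in V$. Hence $|f(z)-v|$ is at most the length $\omega_v(t)$ of the interval $\{\psi'\ge1/t\}$. Finally,

$$
\sum_j2^j\omega_v(2^{-j})\le2\int_0^{u_0}\psi'<\infty.
$$

Take $\omega=\sum_v\omega_v$ for small $t$, and a large constant for the other $t$.

For analytic or semialgebraic data, $\hat f$ is subanalytic and continuous on its closed domain. By [5], one can then take $\psi'(u)=Cu^{-1/(1+b)}$ for some $b\in(0,1]$. ∎

**Lemma 3.5.** If $f,h,c$ are $C^s$ for an integer $s\ge2$, and $n>m_1$, then $\mathcal N(t)\le Ct^{-1-(n-m_1-1)/(s-1)}$.

*Proof.* We use Yomdin's theorem ([26]; see also [27, Chapter 1]). For a real polynomial $P$, the values taken at the points of a ball of radius $\varrho$ where $\|\nabla P\|\le\epsilon$ can be covered by intervals of length $\epsilon\varrho$ whose number depends only on the degree and the number of variables.

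Let $\ell=t^{1/(s-1)}\ge t$. By (5), $\nabla h$ has full rank on $\mathcal X\cap\Omega'$. This compact set is therefore covered by $C\ell^{-(n-m_1)}$ balls of radius $\ell$. Fix one ball, with center $\bar x$, and a set $\mathcal A$ of inequality indices. Let tildes denote Taylor polynomials of degree $s-1$ at $\bar x$, and put

$$
P(u,\lambda,\mu_{\mathcal A})=(\tilde f+\lambda^T\tilde h+\mu_{\mathcal A}^T\tilde c_{\mathcal A})(\bar x+\ell u).
$$

On the ball, the Taylor errors are at most $C\ell t$ for values and $Ct$ for gradients.

Suppose that $z=\bar x+\ell u\in Z(t)$ lies in the ball and has active set $\mathcal A$ and multiplier $(\lambda,\mu)$. Then $\mu$ vanishes outside $\mathcal A$, and $(u,\lambda,\mu_{\mathcal A})$ has norm at most $C$. At this point $|P-f(z)|\le C\ell t$ and $\|\nabla_uP\|\le C\ell t$. The other partial derivatives are $\tilde h(z)$ and $\tilde c_{\mathcal A}(z)$, whose norms are also at most $C\ell t$.

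By Yomdin's theorem, all such values $f(z)$ lie in $C$ intervals of length $C\ell t$, hence in $C\ell/t$ intervals of length $t^2$. Sum over the balls and the sets $\mathcal A$. ∎

### 3.4 Descent properties

Define

$$
\Phi_k=\Psi(x_k;\rho_k)+\nu\delta_k^2,\qquad a_k=a\delta_k^2.
$$

At a successful iteration, (8) gives

$$
\Psi(x_{k+1};\rho_{k+1})\le\Psi(x_k;\rho_{k+1})-\theta\delta_k^2+|e_k|. \tag{11}
$$

Since $\theta-\nu(\gamma_+^2-1)=\nu(1-\gamma_-^{-2})=2a$, every iteration satisfies

$$
\Phi_{k+1}\le\Phi_k-2a_k+|e_k|+(\rho_{k+1}-\rho_k)\phi_k. \tag{12}
$$

The sequence $\Phi_k$ is bounded, $\mathbf E_k|e_k|\le\kappa a_k$, and the last terms of (12) have a bounded sum. Hence

$$
\mathbf E_k\sum_{i\ge k}\delta_i^2\le C. \tag{13}
$$

The next lemma localizes (13) to one level of the merit function. It is the only place where (V1) and (V2) are treated differently.

**Lemma 3.6.** Fix $A_0>0$. For $v\in\mathbb R$ and $t\in(0,1]$, let $\mathcal K=\{i:\delta_i\le t,\ |\Phi_i-v|\le A_0t^2\}$. Then

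$$
\mathbf E_k\sum_{i\ge k,\ i\in\mathcal K}\delta_i^2\le Ct^{2-\eta},
$$

where $C$ depends on $A_0$ but not on $v$, $t$ or $k$.

*Proof.* Let $W$ be an antiderivative of a positive bounded weight $w$, chosen below. Put

$$
D_i=at^2+|\Phi_i-v|,\qquad X_i=W(\Phi_i)-W(\Phi_i-2a_i+|e_i|).
$$

Let $\mathcal I$ be a fixed compact interval containing all $\Phi_i$ and $\Phi_i-2a_i$. By (12), $X_i\le W(\Phi_i)-W(\Phi_{i+1})$ unless the penalty parameter changes. At each of the at most $C$ changes, the inequality holds after adding $\int_{\mathcal I}w$ to the right side. Thus the sum of the $X_i$ over any finite block of consecutive indices is at most $C\int_{\mathcal I}w$.

By Chebyshev's inequality, $|e_i|\le a_i$ with conditional probability at least $1-\kappa^2$. On this event $X_i\ge\int_{\Phi_i-a_i}^{\Phi_i}w$. The negative part $X_i^-$ vanishes unless $|e_i|>2a_i$, and it is always at most $\int_{\Phi_i}^{\Phi_i+|e_i|}w$.

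*Case (V1).* Take $w(u)=(at^2+|u-v|)^{\eta/2-1}$, so that $\int_{\mathcal I}w\le C$. For $e>0$,

$$
\int_{\Phi_i}^{\Phi_i+e}w\le\frac{12}\eta\,e\,(D_i+e)^{\eta/2-1}.
$$

Indeed, if $e\le D_i/2$, then $at^2+|u-v|\ge D_i/2\ge(D_i+e)/3$ on the interval of integration. If $e>D_i/2$, the integral is at most $(4/\eta)e^{\eta/2}$, and $e\ge(D_i+e)/3$.

Since $\mathbf E_i\big[|e_i|1_{\{|e_i|>2a_i\}}\big]\le\kappa^2a_i/2$ and $\eta=16\kappa^2$, we obtain

$$
\mathbf E_iX_i\ge\Big(1-\kappa^2-\frac{6\kappa^2}\eta\Big)a_i(D_i+a_i)^{\eta/2-1}\ge\tfrac12a_i(D_i+a_i)^{\eta/2-1}.
$$

This is always nonnegative, and it is at least $\delta_i^2t^{\eta-2}/C$ for $i\in\mathcal K$. Summation proves the claim.

*Case (V2).* Take $w(u)=(at^2+|u-v|)^{-2}$, so that $\int_{\mathbb R}w=2/(at^2)$. We sum only over the indices with $\underline\delta_i\le t$. This condition is $\mathcal F_i$-measurable, holds on $\mathcal K$, and stays true once it holds.

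For such $i$, let $\bar a_i=a\min\{\delta_i,t\}^2$. Then $\bar a_i\le\min\{a_i,D_i\}$ and $\mathbf E_ie_i^2\le\kappa^2\bar a_i^2$. On the event $|e_i|\le a_i$,

$$
X_i\ge\int_0^{\bar a_i}\frac{du}{(D_i+u)^2}\ge\frac{\bar a_i}{2D_i^2}.
$$

Splitting at $|e_i|=D_i/2$ gives

$$
\mathbf E_iX_i^-\le\frac{4\mathbf E_i|e_i|}{D_i^2}+\frac2{at^2}\cdot\frac{4\kappa^2\bar a_i^2}{D_i^2}\le(4\kappa+8\kappa^2)\frac{\bar a_i}{D_i^2}.
$$

As $\kappa\le1/16$, we get $\mathbf E_iX_i\ge\bar a_i/(5D_i^2)$. This is at least $\delta_i^2t^{-4}/C$ for $i\in\mathcal K$. Summation gives the bound $Ct^2$. ∎

### 3.5 Guarantees with accurate gradients

We first show that an accurate gradient with a small predicted reduction produces a witness.

**Lemma 3.7.** On $I_k$ we have $R_k^2\le C(\Delta_k+\delta_k^2)$.

*Proof.* Let $t^2=\Delta_k+\delta_k^2$. Since $R_k\le1$, we may assume that $t$ is below any fixed positive constant. By (6), $\|d_k\|\le Ct<\beta$ and $\phi_k\le Ct^2\le\tau/2$.

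The box in (3) is thus inactive. The optimality conditions of this linearly constrained problem give $\pi\in\Pi$ with

$$
g_k+H_kd_k+\nabla G_k\pi=0,\qquad\pi^T(G_k+\nabla G_k^Td_k)\ge0.
$$

The inequality follows from complementarity and $y_k\ge0$. Hence

$$
-\pi^TG_k\le-g_k^Td_k\le t^2,\qquad\|\nabla_x\mathcal L(x_k,\pi)\|\le Ct. \tag{14}
$$

By (5), $\frac\tau2\|\pi\|_1\le\|g_k+H_kd_k\|+t^2$. So $\|\pi\|_1\le\Lambda$ for a constant $\Lambda$.

Fix $\rho_*\ge\Lambda$ with $\tau\rho_*>1+\max_{\Omega'}\|\nabla f\|$. Let $L>0$ be a Lipschitz constant of $\nabla_x\mathcal L(\cdot,\pi)$ on a ball containing $\Omega'$, valid for all $\|\pi\|_1\le\Lambda$. Let $z$ minimize $\Psi(\cdot;\rho_*)+L\|\cdot-x_k\|^2$ over $\Omega'$, and put $u=\|z-x_k\|$. By (14) and minimality,

$$
f_k-t^2-Ctu-\tfrac L2u^2\le\mathcal L(z,\pi)\le\Psi(z;\rho_*)\le f_k+Ct^2-Lu^2. \tag{15}
$$

Therefore $u\le Ct$. For small $t$, the point $z$ is interior to $\Omega'$ and $2Lu\le1$.

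Since $\phi$ is a finite maximum of smooth functions, there is $\pi'\in\Pi$ with $\|\pi'\|_1\le1$, $\pi'^TG(z)=\phi(z)$ and

$$
\nabla f(z)+\rho_*\nabla G(z)\pi'+2L(z-x_k)=0.
$$

If $\phi(z)>0$, then $\|\pi'\|_1=1$, and (5) contradicts the choice of $\rho_*$. So $z$ is feasible and $z\in Z(Ct)$. Finally, (15) gives $f(z)\ge f_k-Ct^2$. Hence (9) holds for $(x_k,\rho_k)$ with $Ct$ in place of $t$. ∎

**Lemma 3.8.** Let $\bar p<p_g$. If the constant $C_*$ is large enough and $R_k\ge C_*\delta_k$, then iteration $k$ is successful with probability at least $\bar p$ given $\mathcal F_k$.

*Proof.* By (6), $\alpha_k\Delta_k\ge\min\{\Delta_k,\delta_k\sqrt{\Delta_k}/C\}$. For any given $M\ge1$, Lemma 3.7 therefore yields $\alpha_k\Delta_k\ge M\delta_k^2$ on $I_k$ once $C_*$ is large. On $I_k$, Taylor's theorem and (7) give

$$
\Psi(x_k;\rho_{k+1})-\Psi(x_k+\alpha_kd_k;\rho_{k+1})\ge\alpha_k\Delta_k-C_1\delta_k^2,
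$$

with $C_1$ independent of $M$. So (8) can fail on $I_k$ only if $|e_k|>((1-\theta)M-C_1)\delta_k^2$. By Chebyshev's inequality, the probability of this given $\mathcal F_{k+1/2}$ tends to zero uniformly as $M\to\infty$. ∎

Choose $\bar p<p_g$ with $\bar p\ln\gamma_+>(1-\bar p)\ln\gamma_-$. Then some small $\zeta\in(0,2]$ satisfies

$$
Q:=\bar p\gamma_+^{-\zeta}+(1-\bar p)\gamma_-^{\zeta}<1.
$$

Define

$$
Y_k=C_r^2\big(\delta_k^2+R_k^{2+\zeta}\delta_k^{-\zeta}\big).
$$

Distinguishing $R_k\le\delta_k$ from $R_k>\delta_k$ shows that

$$
Y_k\ge C_r^2\max\{\delta_k^2,R_k^2\}\ge\max\{\delta_k^2,r(x_k)^2\}. \tag{16}
$$

Call iteration $k$ *critical* if $R_k<C_*\delta_k$, and let $\mathcal C$ be the set of critical iterations.

**Lemma 3.9.** If $C_*\ge1$ is large enough, then

$$
\mathbf E_kY_{k+1}\le\tfrac{1+Q}2\,Y_k+C\delta_k^2\,1_{\{k\in\mathcal C\}}. \tag{17}
$$

*Proof.* Let $t$ be admissible for $(x_k,\rho_k)$, and hence for $(x_k,\rho_{k+1})$. Whether or not the iteration succeeds, (7) and (11) give

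$$
\|x_{k+1}-x_k\|\le\delta_k,\quad\phi_{k+1}\le\phi_k+C\delta_k^2,\quad\Psi(x_{k+1};\rho_{k+1})\le\Psi(x_k;\rho_{k+1})+|e_k|.
$$

So $t+C(\delta_k+|e_k|^{1/2})$ is admissible for $(x_{k+1},\rho_{k+1})$, with the same witness. It follows that

$$
R_{k+1}\le\tilde R:=R_k+C(\delta_k+|e_k|^{1/2}),
$$

which is also true when $R_k=1$. Since $2+\zeta\le4$, Minkowski's inequality and (V1) give $\mathbf E_k\tilde R^{2+\zeta}\le(R_k+C_2\delta_k)^{2+\zeta}$, with $C_2$ independent of $C_*$. Using $\delta_{k+1}\ge\delta_k/\gamma_-$, we obtain

$$
\frac{\mathbf E_kY_{k+1}}{C_r^2}\le\gamma_+^2\delta_k^2+R_k^{2+\zeta}\,\mathbf E_k\delta_{k+1}^{-\zeta}+\gamma_-^\zeta\delta_k^{-\zeta}\big[(R_k+C_2\delta_k)^{2+\zeta}-R_k^{2+\zeta}\big].
$$

At a critical iteration, the right side is at most $C\delta_k^2$. At any other iteration, $\delta_k\le1/C_*\le\delta_{\max}/\gamma_+$, so Lemma 3.8 gives $\mathbf E_k\delta_{k+1}^{-\zeta}\le Q\delta_k^{-\zeta}$. The right side is then at most

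$$
R_k^{2+\zeta}\delta_k^{-\zeta}\Big(\gamma_+^2C_*^{-2-\zeta}+Q+\gamma_-^\zeta\big[(1+C_2/C_*)^{2+\zeta}-1\big]\Big).
$$

The factor in parentheses is at most $(1+Q)/2$ for large $C_*$. ∎

We fix such a $C_*$. Summing (17) and using (13) gives

$$
\mathbf E_k\sum_{i\ge k}Y_i\le C(1+Y_k). \tag{18}
$$

### 3.6 Convergence rate

For $\varepsilon\in(0,1]$ let $J=\lceil\log_2(1/\varepsilon)\rceil$ and

$$
B(\varepsilon)=\sum_{j=0}^J2^{j\eta}\mathcal N(2^{-j}),\qquad\bar B(\varepsilon)=\min\{B(\varepsilon),\varepsilon^{-2}\}.
$$

**Theorem 3.10.** Under Assumptions 2.1 and 3.1, almost surely $r(x_k)\to0$ and every limit point of $\{x_k\}$ is a KKT point. For all $\varepsilon\in(0,1]$,

$$
\mathbf E\exp\Big(\frac{N_\varepsilon}{C\bar B(\varepsilon)}\Big)\le2.
$$

In particular, $\mathbf ET_\varepsilon\le\mathbf EN_\varepsilon\le C\bar B(\varepsilon)$, and $\Pr(N_\varepsilon>Cu\bar B(\varepsilon))\le2\exp(-u)$ for all $u>0$.

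*Proof.* By (16) and (18), $R_k\to0$ and $r(x_k)\to0$ almost surely. The witnesses show that all limit points lie in $Z(0)$.

Suppose that $i\in\mathcal C$ and $C_*\delta_i\le t\le1$. Then $R_i<t$, so $t$ is admissible for $(x_i,\rho_i)$. By Lemma 3.2, $\Phi_i$ is within $Ct^2$ of the midpoint of one of the $\mathcal N(t)$ intervals covering $f(Z(t))$. Applying Lemma 3.6 at each midpoint gives

$$
\mathbf E_k\sum_{i\ge k,\ i\in\mathcal C}\delta_i^2\,1_{\{C_*\delta_i\le t\}}\le Ct^{2-\eta}\mathcal N(t).
$$

For every $u>0$,

$$
\min\{1,u^2/\varepsilon^2\}\le u^2+4\sum_{j=0}^J4^ju^2\,1_{\{u\le2^{-j}\}}.
$$

Taking $u=C_*\delta_i$ and using (13), we obtain

$$
\mathbf E_k\sum_{i\ge k,\ i\in\mathcal C}\min\{1,\delta_i^2/\varepsilon^2\}\le CB(\varepsilon). \tag{19}
$$

Let $U_i=\ln(1+Y_i/\varepsilon^2)$. Concavity of the logarithm and (17) give

$$
\mathbf E_iU_{i+1}-U_i\le-\frac{1-Q}2\cdot\frac{Y_i}{\varepsilon^2+Y_i}+C\min\{1,\delta_i^2/\varepsilon^2\}\,1_{\{i\in\mathcal C\}}.
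$$

Also $0\le U_k\le Y_k+2\ln(1/\varepsilon)$ and $B(\varepsilon)\ge J+1$. Put $\iota_i=1_{\{Y_i>\varepsilon^2\}}$. Summation and (19) yield $\mathbf E_k\sum_{i\ge k}\iota_i\le C(B(\varepsilon)+Y_k)$. By (18), this expectation is also at most $C\varepsilon^{-2}(1+Y_k)$. Using (18) once more,

$$
\mathbf E_k\sum_{i\ge k}\iota_i(1+Y_i)\le K(1+Y_k),\qquad K:=C\bar B(\varepsilon)\ge1. \tag{20}
$$

We finish with the moment argument of Khas'minskii [19]. Let $M_\varepsilon=\sum_i\iota_i$, which is at least $N_\varepsilon$ by (16). Applying (20) $j$ times, starting from the last index, gives

$$
\mathbf E\binom{M_\varepsilon}j\le\mathbf E\sum_{k_1<\dots<k_j}\iota_{k_1}\cdots\iota_{k_j}(1+Y_{k_j})\le K^j(1+Y_0).
$$

Hence $\mathbf E(1+\frac1{2K})^{M_\varepsilon}\le2(1+Y_0)$. Since $\ln(1+\frac1{2K})\ge\frac1{3K}$, Jensen's inequality gives the claim after enlarging $C$. ∎

**Corollary 3.11.** The conclusions of Theorem 3.10 hold with the following bounds.

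1. If (1) has order $b$, then $B(\varepsilon)\le C\varepsilon^{b-1-\eta}$. The exception is $b=1$, $\eta=0$, where $B(\varepsilon)\le C\ln(2/\varepsilon)$.
2. If $f,h,c$ are $C^s$ with $s\ge2$, and $n>m_1$, then $B(\varepsilon)\le C\varepsilon^{-1-(n-m_1-1)/(s-1)-\eta}$. In particular, $C^\infty$ data and (V2) give $B(\varepsilon)\le\varepsilon^{-1-o(1)}$.

*Proof.* Insert (10) or Lemma 3.5 into the definition of $B$. ∎

### 3.7 Convergence of the iterates

**Theorem 3.12.** Let Assumptions 2.1 and 3.1 hold. Suppose that either

1. (V2) holds and (1) has the KL property, or
2. (V1) holds and (1) has order $b>16\kappa^2$.

Then

$$
\mathbf E\sum_{k\ge0}\big(\|x_{k+1}-x_k\|+r(x_k)\big)\le C,
$$

and $\{x_k\}$ converges almost surely to a KKT point. Moreover $B(\varepsilon)=o(\varepsilon^{-1})$, so $\mathbf EN_\varepsilon=o(\varepsilon^{-1})$.

*Proof.* In both cases, (10) shows that

$$
S:=\sum_{j\ge0}2^{-j(1-\eta)}\mathcal N(2^{-j})<\infty.
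$$

Exchanging sums gives $\sum_{J\ge0}2^{-J}B(2^{-J})=2S$. The terms of this series tend to zero, so $B(\varepsilon)=o(\varepsilon^{-1})$.

For $Y\ge0$ we have $\sqrt Y\le Y+\sum_{J\ge1}2^{1-J}1_{\{Y>4^{-J}\}}$. By (18) and (20),

$$
\mathbf E\sum_k\sqrt{Y_k}\le C+C\sum_{J\ge1}2^{-J}B(2^{-J})\le C.
$$

Now use (16) and $\|x_{k+1}-x_k\|\le\delta_k$. A sequence of finite length converges, and its limit is a KKT point by Theorem 3.10. ∎

## 4 Worst-case examples

We now show that the dependence on $\kappa$ under (V1) cannot be avoided for Algorithm 1. It is known that multiplicative noise can hold an iteration near an unstable critical point [28]. Here the noise moves the iterates between two nearby surfaces on which descent runs in opposite directions.

### 4.1 A family of polynomial problems

Fix any parameters of Algorithm 1 and any $\kappa\in(0,1/16]$. Choose an integer $\ell$ with $\Gamma:=\gamma_+^\ell/\gamma_-\ge2$, and put

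$$
\varsigma=\min\Big\{1,\frac{\gamma_+-1}4\Big\},\qquad A=\varsigma^{-2},\qquad p_*=\frac{\kappa^2a^2}{2(A+2)^2},\qquad\eta'=\frac{p_*}{2\ln\Gamma}.
$$

The ratio $\eta'/\kappa^2$ depends only on $\theta,\gamma_+,\gamma_-$. For an integer $m\ge2$ and $x=(u_1,u_2,u_3,u_4)$, consider

$$
\min\ u_1^{2m}-2(u_2-u_1^m)^2-Au_3^2\quad\text{over}\quad[0,1]\times[0,2]\times[-1,1]\times[-2,2]. \tag{21}
$$

From a feasible start all iterates are feasible, so we take $\Omega$ to be the box. Conditions (A1) and (A3) hold.

**Lemma 4.1.** Problem (21) has order $b=1/(2m-1)$.

*Proof.* Let $x\in Z(t)$, and let $P$ be the sum of the first two terms of the objective. Either $|u_3|=1$ or $|u_3|\le t$. In all cases

$$
\partial_1f=2mu_1^{2m-1}+4m(u_2-u_1^m)u_1^{m-1}\le t.
$$

- If $0<u_2<2$, then $|u_2-u_1^m|\le t/4$. Hence $u_1^{2m-1}\le t$ and $P=O(t^{1+b})$.
- If $u_2=0$, then $P=-u_1^{2m}$, and either $u_1=1$ or $u_1^{2m-1}\le t$.
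- If $u_2=2$, then $u_1^{m-1}\le t$, and $P=-8+O(t^{m/(m-1)})$.

So $f(x)$ is within $Ct^{1+b}$ of the finite set $\{0,-1,-8\}+\{0,-A\}$. ∎

### 4.2 Slow convergence and failure of convergence

**Theorem 4.2.** Apply Algorithm 1 with $H_k=I$ to (21), and let $b=1/(2m-1)$. There are a feasible $x_0$ and constants $\varepsilon_g,M_g$ for which the following hold. In each case the estimates satisfy (A2) and Assumption 3.1, with $p_g=1$ and $\mathbf E[e_k\mid\mathcal F_{k+1/2}]=0$.

1. For some estimates with $e_k=0$, we have $T_\varepsilon\ge\varepsilon^{b-1}/C$ for all small $\varepsilon$.
2. For each small $\varepsilon$, some estimates satisfying (V1) give $T_\varepsilon\ge\varepsilon^{b-1-\eta'}/C$ with probability at least $1/2$.
3. If $\eta'\ge b$, then for some estimates satisfying (V1) the iterates fail to converge with probability at least $1/2$.

*Proof.* Define the surfaces

$$
S_+=\{u_2=u_1^m,\ u_3=0\},\qquad S_-=\{u_2=0,\ u_3=0\}.
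$$

On $S_\pm$ we have $f=\pm u_1^{2m}$ and $\partial_1f=\pm2mu_1^{2m-1}$. Also $\partial_2f=0$ on $S_+$ and $\partial_2f=4u_1^m$ on $S_-$. Start on $S_+$ with $u_4=0$ and $u_1=\bar u$, where $\bar u>0$ is small in terms of $m$ and the parameters. Unless stated otherwise, $e_k=0$.

*Prescribing a step.* Let $d$ be a feasible displacement with $\|d\|\le\min\{\delta_k,\beta\}$. Put $g_k=-d$, except that its second component is $\partial_2f\ge0$ when $u_2=0$ and $d$ leaves $u_2$ unchanged. Subproblem (3) is separable and returns $d_k=d$. Then $\alpha_k=1$ and $\Delta_k=\|d\|^2$, so (8) becomes

$$
f(x_k)-f(x_k+d)+e_k\ge\theta\delta_k^2.
$$

The two maneuvers below maintain

$$
u_2\in\{0,u_1^m\},\qquad\delta_k>\frac{u_1^{2m-1}}{4\gamma_-},\qquad0\le u_3\le\gamma_-\delta_k. \tag{22}
$$

They propose to leave the face $u_2=0$ only when $\delta_k\ge2u_1^m$. So all gradient estimates are bounded, and $I_k$ holds with $\varepsilon_g=3+8m\gamma_-+2A\gamma_-$.

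*Sliding on $S_\pm$.* If $\delta_k>u_1^{2m-1}/4$, prescribe $d=0$. The iteration fails and (22) persists. Otherwise move within $S_\pm$, changing $u_1$ by $\mp\delta_k/4$. In the same step move $u_4$ by $\delta_k/4$: upward until it reaches 1, then downward until it reaches 0, and so on.

For small $\bar u$, this step has length at most $\min\{\delta_k,\beta\}$ and reduces $f$ by at least $u_1^{2m-1}\delta_k/4\ge\delta_k^2$. It is therefore accepted. It multiplies $u_1^{2m-1}$ by at most $\gamma_+$, so (22) persists. Each step changes $u_1$ by at most $u_1^{2m-1}/16$. Thus sliding across $[\varrho,2\varrho]$ takes at least $\varrho^{2-2m}/C$ iterations and moves $u_4$ through a total distance of at least $\varrho$.

*Switching surfaces.* A switch begins just after an accepted sliding step, when $\delta_k<2u_1^m$. It keeps $u_1$ and $u_4$ fixed, and uses two kinds of steps.

- A *growth step* increases $u_3$ by $\varsigma\delta_k$. It reduces $f$ by at least $\delta_k^2$ and is accepted.
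- An *attempt* proposes the point of the other surface with the same $u_1,u_4$. Here $e_k$ takes each of the values $\pm(A+2)\delta_k^2$ with probability $p_*$, and is zero otherwise. This satisfies (V1).

Take growth steps until $\delta_k\ge2u_1^m$, and then make an attempt. After a failed attempt, take $\ell$ growth steps and attempt again. If the next attempt would need a radius above $\delta_*=\min\{1,\beta,\delta_{\max}\}$, abandon the construction and use exact estimates from then on.

The radius at the first attempt is at most $2\gamma_+u_1^m$, and it is multiplied by $\Gamma\ge2$ from one attempt to the next. The growth steps directly before an attempt add at most $\varsigma/(\gamma_+-1)\le1/4$ times its radius to $u_3$. Hence $u_3\le\delta_k/2$ at each attempt, and (22) holds throughout.

An attempt therefore has length at most $\delta_k$ and raises $f$ by at most $(A/4+1/2)\delta_k^2$. It is accepted whenever $e_k>0$. At least $\log_\Gamma\big(\delta_*/(2\gamma_+u_1^m)\big)$ attempts are available. So the conditional probability of abandonment is at most

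$$
(2\gamma_+u_1^m/\delta_*)^{p_*/\ln\Gamma}\le Cu_1^{2m\eta'}.
$$

*Rounds.* A round at scale $\varrho\le\bar u/3$ starts on $S_+$ with $u_1\ge2\varrho$. It slides until $u_1\le\varrho$, switches to $S_-$, slides until $u_1\ge2\varrho$, and switches back. Both switches take place with $u_1\in[\varrho/2,3\varrho]$. So the round is abandoned with conditional probability at most $C_3\varrho^{2m\eta'}$, for a constant $C_3$. Rounds with nonincreasing scales can follow one another.

Until abandonment, $r(x_k)\ge u_1^{2m-1}$. To see this, suppose that the residual conditions hold with $\varepsilon=u_1^{2m-1}$. Since $u_1\le1/2$, the multipliers of the two bounds on $u_1$ sum to at most $\varepsilon^2/u_1\le\varepsilon$. Then $|\partial_1\mathcal L|\ge(2m-1)\varepsilon>\varepsilon$, a contradiction.

For parts 1 and 2, define $\varrho$ by $(\varrho/2)^{2m-1}=2\varepsilon$. Sliding on $S_+$ forever gives $T_\varepsilon\ge\varrho^{2-2m}/C$, which is part 1. For part 2, repeat rounds at scale $\varrho$. With probability at least $1/2$, the first $\lfloor\varrho^{-2m\eta'}/(2C_3)\rfloor$ rounds are completed. In that case

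$$
T_\varepsilon\ge\varrho^{2-2m-2m\eta'}/C\ge\varepsilon^{b-1-\eta'}/C.
$$

For part 3, use the scales $\varrho_j=1/(j+j_0)$. Since $2m\eta'\ge2mb>1$, the total probability of abandonment is at most $1/2$ for large $j_0$. If no round is abandoned, $u_4$ travels at least $\sum_j\varrho_j=\infty$. It then crosses $[0,1]$ infinitely often, so the iterates do not converge. ∎

For every $\kappa>0$, part 3 applies once $m$ is large. Hence no fixed noise level in (V1) guarantees convergence on all polynomial problems. By Theorem 3.12, (V2) does.

## 5 Conclusions

We studied a version of the robust stochastic SQP method of [23] with controlled step lengths. On definable problems with nonincreasing function tolerances, the iterates converge almost surely to a KKT point, and the expected number of iterates with residual above $\varepsilon$ is $o(\varepsilon^{-1})$. When the tolerance follows the current radius, the worst-case complexity exponent increases by an amount of order $\kappa^2$. The critical noise level for convergence on problems of order $b$ is then of order $\sqrt b$.

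The constants in the upper bounds depend on the problem and its dimension. The lower bounds concern Algorithm 1 with adversarial estimates, and they do not apply to all methods. The exact constant in the critical noise level, and the behavior of the iterates without (A3), are not determined here.
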